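# Optimal Hash Modes: the Trade-off between Sequential Memory and Parallel Time for an Ideal Primitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hash tree of height $k$ with $n$-bit chaining values can be evaluated in one pass with $kn$ bits of memory, or in parallel in time $O(l^{1/k})$, where $l$ is the number of message blocks. We show that no mode of operation, tree-based or not, is asymptotically faster with this memory. The underlying function is a random oracle, and only the calls to it are counted, both for the mode and for the adversary. We consider, as $n$ grows, modes that have blocks of at least $n$ bits, make $2^{o(n)}$ calls, and resist second-preimage attacks up to $2^{n-o(n)}$ calls. If such a mode can be evaluated in one pass with $\alpha n$ bits, for a constant $\alpha\ge1$, then its parallel time is $\Omega(l^{1/\lfloor\alpha\rfloor})$. If the number of calls is polynomial in $n$, then parallel time $r$ requires $\Omega(n\log l/\log(r+\log l))$ bits. Both lower bounds extend to ideal ciphers and permutations of width at least $n$.

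## 1 Introduction

A standard hash function must return the same digest on a parallel machine and on a small device that reads the message once. These two users want different designs. The Merkle–Damgård iteration stores one chaining value, but takes $l$ units of time on $l$ blocks. Atighehchi [1] obtains a parallel time of about $\sqrt{2l}$ with a tree of height 2, and of $\lceil\log_2 l\rceil+1$ with a tree of unrestricted height. He points out that the second choice costs memory in a sequential execution. Atighehchi and Bonnecaze [2] study this trade-off for trees and describe its role in the standardization of parallel hashing. A tree of height $k$ stores $k$ chaining values and runs in time $O(l^{1/k})$.

These works leave open whether the trade-off is specific to trees. Outside the class of trees, parallel time alone is no obstacle. With a random oracle, Maurer and Tessaro [11] hash long messages in two rounds of calls, and Haitner, Ishai, Omri and Shaltiel [6] in one. One could hope for a mode that is fast in parallel and also stores only a few chaining values.

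We prove that the trade-off is unavoidable when security has to come from the ideal primitive alone. We assume nothing about the structure of the mode. Its sequential and parallel implementations may make different calls, and may compute anything between calls. The contributions are as follows.

- **A generic attack (Theorem 1).** Take a mode with $s$ bits of memory, parallel time $r$ and sufficiently long blocks. If $l$ exceeds $r^k$ by a suitable factor, a second preimage of a random message can be found with $2^{s/(k+1)}$ calls, up to an overhead that we bound.
- **The exact exponent for constant memory (Theorem 3).** For modes with $n$-bit second-preimage security, blocks of at least $n$ bits and $2^{o(n)}$ calls, the best parallel time with $\alpha n$ bits of memory is $\Theta(l^{1/\lfloor\alpha\rfloor})$, for every constant $\alpha\ge1$. Thus the time is linear for $\alpha<2$, and the $\sqrt{2l}$ of [1] cannot be improved by more than a constant factor for $\alpha<3$.
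- **The memory needed by faster modes (Theorem 4).** If moreover the number of calls is polynomial in $n$, then $s=\Omega(n\log l/\log(r+\log l))$. Trees match this bound for $\log^{1+\eta}l\le r\le l$, with any fixed $\eta>0$. For logarithmic time, a factor $\log\log l$ remains open.

The results are asymptotic and give no attack at practical sizes. The adversary has unlimited computing power, as in the usual security proofs for modes. The results therefore do not cover security based on an additional computational assumption, such as that of AdHash or MuHash [4].

**Related work.** In the same adversarial model, Rogaway and Steinberger [13] and Stam [14] bound the number of calls of a secure construction. Christ et al. [5] show that Merkle trees minimize the number of calls needed to verify an opening. We know of no earlier bound relating memory and parallel time for arbitrary hash modes.

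Our attack borrows several ideas. Product sets of messages come from the multicollisions of Joux [8] (see also [12]) and from the attack on XOR-based hashing in [4]. Learning the likely calls, and using the independence of computations with no unknown call in common, go back to Impagliazzo and Rudich [7] and Barak and Mahmoody [3]. Mahmoody, Moran and Vadhan [10] apply such methods to parallel time. Our bound on the number of "hints" is a halving argument, as in [9].

Section 2 defines the model. Section 3 gives the attack, and Section 4 derives the trade-offs.

## 2 Terminology and background information

A message $x=x_1\|\cdots\|x_l$ consists of $l\ge2$ blocks of $N_b$ bits. We write $x_{\le t}$ for its first $t$ blocks and $x_{>t}$ for the others. Logarithms are in base 2.

Unless stated otherwise, the underlying function $f$ is a uniformly random function between two finite sets of arbitrary sizes. We identify a *call* with its input. A *table* is a set of calls together with their answers.

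### 2.1 Computation model

An *$(s,r,Q)$-mode*, where $r\ge1$ and $Q\ge\max(l,r)$, consists of two deterministic implementations.

- The *sequential implementation* starts from a fixed state $\sigma_0\in\{0,1\}^s$ and computes
$$\sigma_t=\mathsf{Step}_t^f(\sigma_{t-1},x_t)\in\{0,1\}^s\qquad(t=1,\dots,l).$$
Each step makes at most $Q$ calls, whatever its input and its oracle. The digest is $H^f(x)=\sigma_l$; a shorter digest is padded to $s$ bits.
- The *parallel implementation* $\mathsf{Par}^f$ receives all of $x$ and makes at most $Q$ calls, in $r$ rounds. The calls of a round depend only on $x$ and on the answers of earlier rounds. It outputs $H^f(x)$ with probability at least $9/10$ over uniform $x$ and $f$.

Memory is measured only between two blocks. The steps may depend on $l$, and any public key or salt is regarded as part of the algorithms. A PRAM evaluation in $r$ units of time, in the sense of [1], is a parallel implementation with $r$ rounds.

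A *second-preimage attack* receives a uniform message $X$, independent of $f$, and outputs $X'\ne X$ with $H^f(X')=H^f(X)$ with probability at least $1/2$. Its cost is its number of calls.

For $0\le t<\tau\le l$, let $S^f_{t,\tau}(\sigma,x)$ be the set of calls made at step $\tau$ when the sequential implementation is started after step $t$ in state $\sigma$. It depends on $x$ only through the blocks $t+1,\dots,\tau$. Put
$$S^f_\tau(x)=S^f_{0,\tau}(\sigma_0,x),\qquad S^f(x)=\bigcup_\tau S^f_\tau(x).$$
Let $P_j(x)$ be the set of calls of $\mathsf{Par}^f(x)$ in rounds $1,\dots,j$. An omitted oracle is always $f$.

### 2.2 Computations with no unknown call in common

If two computations agree and share only known calls, their result is unlikely to be hard to guess.

**Lemma 1.** *Let $f$ and $g$ be uniform among the functions that agree with a table $D$. Let $\mathcal S,\mathcal P$ be deterministic oracle algorithms, and put $p(v)=\Pr[\mathcal S^g=v]$. For $\delta>0$, the following event has probability at most $\delta$: $\mathcal S^f=\mathcal P^f$, every call made by both is in $D$, and $p(\mathcal S^f)<\delta$.*

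*Proof.* Condition on the calls and answers of $\mathcal P^f$. Let $v$ be its output and $J$ the set of its calls outside $D$. The event requires that $p(v)<\delta$ and that $\mathcal S^f$ output $v$ without any call in $J$. The latter depends only on the values of $f$ outside $J$, whose distribution is unchanged by the conditioning. It therefore has probability at most $p(v)$. ∎

## 3 An attack on fast modes having a small memory

### 3.1 Case of a random function

**Theorem 1.** *There is an absolute constant $c$ with the following property. Consider an $(s,r,Q)$-mode and integers $k\ge1$, $m\ge2$, and put*
$$\Delta=\frac{s}{m-1}+c\,(2m)^{k+1}\log Q .$$
*If $N_b\ge\Delta$ and $l\ge m^{k+1}\binom{r+k}{k}$, then there is a second-preimage attack of cost at most $2^{s/(k+1)+\Delta}$.*

Throughout the proof, $\gamma=s/(k+1)$ and $M=m^{k+1}$. We have $k,M,l,r\le Q$, and all constants in $O(\cdot)$ are absolute.

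The idea is as follows. The calls made after a position $t$ depend on the past only through the state. A call that is hard to predict divides the number of possible states by more than $2^\gamma$. So once at most $k$ calls are revealed, the others can be predicted. We name the revealed calls *hints*, and we look for them in the order in which the parallel implementation reaches them.

If $r$ is small, many positions have their hints in the same rounds. The adversary can then guess the first hints of these positions all at once, using a simulated oracle. It makes them constant on a large product set of messages, which costs no calls. It then treats the second hints, and so on, and finally the digest.

**Choosing the hints.** The procedure below is used only in the analysis. It has access to all of $f$ and to the message $X$.

For a nonempty set $\Sigma$ of states, let $\mathrm{Freq}_{t,\tau}(\Sigma,x)$ be the set of calls that belong to $S_{t,\tau}(\sigma,x)$ for at least $2^{-\gamma}|\Sigma|$ states $\sigma\in\Sigma$. It depends on $x$ only through the blocks $t+1,\dots,\tau$, and
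$$|\mathrm{Freq}_{t,\tau}(\Sigma,x)|\le 2^\gamma Q. \tag{1}$$

Put $\varepsilon=1/(100kl^2r)$ and $R=20kl/\varepsilon^2$. The *pool* consists of $kl$ lists, each of $R$ independent uniform pairs of messages. Let $Y$ be the set of all the messages in the pool, so that $|Y|\le 2klR=Q^{O(1)}$. Let $E_t$ be the set of messages $x$ with $x_{\le t}=X_{\le t}$.

The procedure goes through the *stages* $(t,j)$, for $1\le t\le l$ and $1\le j\le r$, in lexicographic order. It maintains a set of *banned* messages and a set of messages called *witnesses*. Both are initially empty and only grow. It also maintains a set $\Sigma$ of states, which is reset to $\{0,1\}^s$ at the start of each stage $(t,1)$. Let $\Sigma_{t,j}$ be its value at the end of stage $(t,j)$.

In stage $(t,j)$ we use the following terms for a pair of messages $(x,z)$ with $x\in E_t$.

- It is *wrong for $\Sigma$* if there are $\tau>t$ and $q\in S_\tau(x)\cap P_j(z)$ with $q\notin\mathrm{Freq}_{t,\tau}(\Sigma,x)$.
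- It *fails* the stage if it is wrong for $\Sigma_{t,j}$.
- It is *eligible* if it is wrong for the current $\Sigma$, it fails no earlier stage, $x$ is not banned, and $z$ is a witness or is not banned.

The *tests* of the stage are the following distributions on pairs:

- for each $d$ with $t\le d\le l$, the uniform distribution on $\{(x,z)\in E_t^2: x_{\le d}=z_{\le d}\}$;
- for each current witness $z$, the uniform distribution on $E_t\times\{z\}$.

While some test gives probability more than $\varepsilon^2$ to the eligible pairs, the procedure chooses such a test and does the following. All ties are broken by a fixed order.

1. Take the next unused list of the pool. Turn each of its pairs $(y,y')$ into a sample of the test: put $x=X_{\le t}\|y_{>t}$, and let $z$ be $x_{\le d}\|y'_{>d}$ or the witness of the test, according to its kind. If no sample is eligible, the procedure *gives up*.
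2. Take an eligible sample $(x,z)$, with $\tau$ and $q$ showing that it is wrong. Record $(x,z,\tau,q)$ as a *hint* of *position* $t$ and *level* $j$. Make $z$ a witness, and replace $\Sigma$ by $\{\sigma\in\Sigma: q\in S_{t,\tau}(\sigma,x)\}$.
3. **(B1)** Ban every $v\in E_t$ such that $(x,v)$ or $(v,z)$ fails an earlier stage.

When this loop ends, let $F_{t,j}$ be the set of eligible pairs. The stage finishes with two more bans.

- **(B2)** Ban every $v\in E_t$ such that $(v,z)\in F_{t,j}$ for some witness $z$.
- **(B3)** Ban $v\in E_t$ if, for some $d$ with $t\le d\le l$, more than a fraction $\varepsilon$ of the messages $v'$ with $v'_{\le d}=v_{\le d}$ satisfy $(v,v')\in F_{t,j}$. Do the same with $(v',v)$ in place of $(v,v')$.

The bans make different hints compatible, in the sense of part (c) below. This will allow many hints to be guessed together.

**Lemma 2.** *Fix $f$. With probability at least $9/10$ over $X$ and the pool, the procedure does not give up and the following hold.*

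*(a) Each position has at most $k$ hints.*

*(b) The pair $(X,X)$ fails no stage.*

*(c) If a hint $(x,z,\tau,q)$ is recorded in stage $e$, and $z'$ becomes a witness at any time, then $(x,z')$ fails no stage before $e$.*

*Proof.* The state reached by $X$ after step $t$ always remains in $\Sigma$, because hints of position $t$ have $x\in E_t$. Each hint multiplies $|\Sigma|$ by less than $2^{-\gamma}$, and $(k+1)\gamma=s$. Hence no pair is wrong after $k$ hints. This proves (a), and shows that at most $kl$ lists are used. Each list is independent of what precedes its use, so the procedure gives up with probability at most
$$kl(1-\varepsilon^2)^R\le \frac{kl}{R\varepsilon^2}=\frac1{20}.$$

We need two observations, where $t$ is the current position.

(i) If $x,z\in E_t$ are not yet banned and $(x,z)$ fails a completed stage, then $(x,z)\in F_e$ for the first stage $e$ that it fails. This follows from the definition of eligibility.

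(ii) Whenever the loop condition is examined, if $z$ is a witness and $x\in E_t$ is not banned, then $(x,z)$ fails no earlier stage. Rule (B1) establishes this when $z$ becomes a witness. Rule (B2) preserves it at the end of each stage.

We now prove (c). If $z'=z$, it follows from eligibility. If $z'$ was already a witness when the hint was recorded, it follows from (ii). Otherwise $z'$ first becomes a witness later. At that time it comes from a test of the first kind, so it lies in $E_t$, where $t$ is the position of the hint, and it is not banned. In particular it escaped (B1) when the hint was recorded, which gives (c).

If $X$ is never banned, then (b) follows from (i) and from (B3) with $d=l$. It remains to bound the probability that $X$ is banned.

At the end of the loop, every test gives $F_{t,j}$ probability at most $\varepsilon^2$. There are at most $kl$ witnesses, so (B2) bans a fraction at most $kl\varepsilon^2$ of $E_t$. By Markov's inequality, (B3) bans a fraction at most $2l\varepsilon$.

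Consider an application of (B1). If $v$ is newly banned because of $(x,v)$, then $(x,v)\in F_e$ for an earlier stage $e$, by (i). The message $x$ escaped (B3) in stage $e$ with $d=t$. So, for each $e$, such messages $v$ form a fraction at most $\varepsilon$ of $E_t$. The same argument applies to $(v,z)$ if $z$ is a new witness. If $z$ was already a witness, (ii) shows that $(v,z)$ causes no new ban. Thus (B1) newly bans a fraction at most $2lr\varepsilon$ of $E_t$.

Altogether, the stages of position $t$ newly ban a fraction of $E_t$ at most
$$2klr\varepsilon+r(kl\varepsilon^2+2l\varepsilon)\le5klr\varepsilon.$$
For a fixed pool, these stages and the earlier ones depend on $X$ only through $X_{\le t}$. Given $X_{\le t}$, the message $X$ is uniform in $E_t$. Hence $X$ is banned with probability at most $5kl^2r\varepsilon=1/20$. ∎

The *label* of a position is the sequence of the levels of its hints, in the order of recording. It is a nondecreasing sequence of at most $k$ elements of $\{1,\dots,r\}$, and there are $\binom{r+k}{k}$ such sequences. By the hypothesis on $l$, some $M$ positions have the same label.

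**One trial of the attack.** A trial has two integer parameters, $N$ and $W=2^w$ with $w\le N_b$, which are fixed later.

The adversary draws a pool and a uniform set of $M$ positions $t_1<\dots<t_M$. For $0\le i\le k+1$, the position $t_a$ is an *$i$-cut* if $m^i$ divides $a$. The $i$-cuts split the blocks $1,\dots,t_M$ into *$i$-segments*, each ending at an $i$-cut.

An *$i$-box* is a product set of messages in which each $i$-segment has $W$ possible contents and the blocks after $t_M$ are fixed. The *branches* of a message $v$ are the messages $v_{\le t}\|y_{>t}$ with $1\le t\le l$ and $y\in Y$. They include $v$ itself.

Let $C_0$ be the $0$-box of the messages that equal $X$ except possibly in the first $w$ bits of the blocks $t_1,\dots,t_M$. For $i=1,\dots,k+1$, *phase $i$* builds an $i$-box $C_i$ with $X\in C_i\subseteq C_{i-1}$, as follows.

- *Sample.* Draw $N$ independent uniform messages of $C_{i-1}$, and run the sequential implementation with $f$ on all their branches. Let $D_i$ be the table of all the calls made so far in the trial.
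- *Guess.* Draw $g_i$ uniformly among the functions that agree with $D_i$.
- *Merge.* Each $i$-segment has $W^m$ contents in $C_{i-1}$. Run each content with $g_i$, starting from the state that $X$ reaches with $g_i$ just before the segment. Group the contents by the resulting state. Split each group, in lexicographic order, into packets of $W$ contents and a remainder of fewer than $W$. If the content of $X$ is in a remainder, abort. Otherwise keep its packet. The kept packets define $C_i$.

The trial outputs a uniform element $X'$ of $C_{k+1}$. Only Sample makes calls to $f$.

Let the *view* $V_i$ consist of the pool, the cuts, and all the samples, tables, guessed functions and boxes up to $C_i$. It does not include $X$.

**Lemma 3.** *Phase $i$ aborts with probability at most $M2^sW^{1-m}$. If it is completed, all the messages of $C_i$ reach the same state with $g_i$ at each $i$-cut. Moreover, given $f$ and $V_i$, the message $X$ is uniform in $C_i$.*

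*Proof.* The claim on states follows by induction on the segments, from left to right. It implies that every message of $C_i$, used in place of $X$, would select the same packets. So the possible values of $C_i$ are disjoint subsets of $C_{i-1}$, determined by $V_{i-1}$ and $g_i$, and Merge returns the one containing $X$.

Given $f$ and $V_0$, the message $X$ is uniform in $C_0$. Sample and Guess use only $f$, the view and fresh coins, so uniformity follows by induction on $i$. Finally, for each of at most $M$ segments, fewer than $2^sW$ of the $W^m$ contents are in remainders. ∎

**The events of the analysis.** Fix any set $G$ of pairs $(X,f)$ of probability at least $3/10$. Consider the hints defined by $X$, $f$ and the pool of the trial. Let $A_0$ be the event that:

- $(X,f)\in G$ and $\mathsf{Par}^f(X)=H^f(X)$;
- the conclusion of Lemma 2 holds;
- $t_1,\dots,t_M$ have a common label, which we denote by $(j_1,\dots,j_{k'})$, where $0\le k'\le k$.

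The cuts are independent of $X$, $f$ and the pool, so
$$\Pr[A_0]\ge\left(\tfrac3{10}-\tfrac1{10}-\tfrac1{10}\right)l^{-M}=\tfrac1{10}\,l^{-M}. \tag{2}$$

For $1\le i\le k+1$, let $A_i$ be the event that $A_{i-1}$ holds, phase $i$ does not abort, and $g_i$ is *faithful*. Faithfulness means the following.

- For $i\le k'$: at every $i$-cut, the $i$-th hint $(x,z,\tau,q)$ satisfies $q\in S^{g_i}_\tau(x)$.
- For $k'<i\le k$: there is no condition.
- For $i=k+1$: $H^{g_i}(X)=H^f(X)$.

The next lemma shows that faithful guesses allow Sample to find the calls shared by the two implementations, in all the rounds before the next hint.

**Lemma 4.** *There is a number $K=2^\gamma WQ^{O(k)}$ and, for each $1\le i\le k+1$, an event $\mathrm{Miss}_i$ of probability at most $K/N$, such that the following holds on $A_{i-1}\setminus\mathrm{Miss}_i$.*

*Let $1\le j\le r$ be such that fewer than $i$ entries of the common label are at most $j$. Let $x=X_{\le t}\|y_{>t}$, where $y\in Y$ and $t$ is an $(i-1)$-cut or $t=l$. Let $z$ be such that $(x,z)$ fails no stage $(t',j)$ with $t'\le t$. Then every call of $S(x)\cap P_j(z)$ is in $D_i$.*

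*Proof.* Assume that phase $i$ is reached. We construct a set $U$ of calls that depends only on $f$ and $V_{i-1}$.

Let $t'$ be an $(i-1)$-cut. For $1\le h<i$ it is also an $h$-cut, so the messages of $C_h$ reach a common state $\sigma^{(h)}$ at $t'$ with $g_h$. A *candidate* at $t'$ is a nonempty set of states obtained from $\{0,1\}^s$ by at most $i-1$ successive restrictions. The $h$-th restriction keeps the states $\sigma$ with $q\in S^f_{t',\tau}(\sigma,y')$, for some choice of
$$y'\in Y,\qquad \tau>t',\qquad q\in S^{g_h}_{t',\tau}(\sigma^{(h)},y').$$
There are at most $(1+|Y|lQ)^k=Q^{O(k)}$ candidates. On $A_{i-1}$, the set $\Sigma_{t',j}$ is one of them, since it is defined by fewer than $i$ hints and $g_1,\dots,g_{i-1}$ are faithful.

We put into $U$ all the calls that messages of $C_{i-1}$ make with $f$ during the first $(i-1)$-segment. For every $(i-1)$-cut $t'$ and every candidate $\Sigma$ at $t'$, we also add $\mathrm{Freq}_{t',\tau}(\Sigma,v)$ in the two following cases:

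- $v\in Y$ and $\tau>t'$;
- $v\in C_{i-1}$ and $t'<\tau\le t''$, where $t''$ is the next $(i-1)$-cut, or $l$ if there is none.

In the second case, the blocks $t'+1,\dots,\tau$ of $v$ take at most $W$ values. By (1), $|U|\le K$ for a number $K=2^\gamma WQ^{O(k)}$.

Let $q\in S_\tau(x)\cap P_j(z)$. If $\tau$ is in the first $(i-1)$-segment, then $q\in U$. Otherwise let $t'$ be the last $(i-1)$-cut with $t'<\tau$ and $t'\le t$. Since $(x,z)$ does not fail stage $(t',j)$, we have $q\in\mathrm{Freq}_{t',\tau}(\Sigma_{t',j},x)$. If $\tau>t$, then $t'=t$ and the first case applies with $v=y$. If $\tau\le t$, the second case applies with $v=X$. So $q\in U$ in all cases.

Let $\mathrm{Miss}_i$ be the event that phase $i$ is reached and some $q\in U$ is a sequential call of a branch of $X$, but is not in $D_i$. Given $f$ and $V_{i-1}$, the message $X$ and the $N$ samples are independent and uniform in $C_{i-1}$. Let $p_q$ be the fraction of the messages of $C_{i-1}$ having a branch that makes the call $q$. The conditional probability of $\mathrm{Miss}_i$ is at most
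$$\sum_{q\in U}p_q(1-p_q)^N\le K/N.\qquad∎$$

**Lemma 5.** *There is a number $\Gamma=Q^{O(M)}$, independent of $W$ and $N$, such that for $1\le i\le k+1$ and $0<\delta\le1$,*
$$\Pr[A_i]\ \ge\ \delta\left(\Pr[A_{i-1}]-K/N-\Gamma\delta\right)-M2^sW^{1-m}.$$

*Proof.* We define a family of pairs of oracle algorithms $(\mathcal S,\mathcal P)$ that depends only on $X$ and the pool. A pair is specified by a level $j$ and at most $M$ items. Each item consists of:

- a branch $x$ of $X$, a step $\tau$, and the rank of a call within this step;
- a message $z=(X_{\le t}\|y_{>t})_{\le d}\|y'_{>d}$ with $t\le d$ and $y,y'\in Y$, and the rank of a call within the first $j$ rounds of $\mathsf{Par}(z)$.

The algorithm $\mathcal S$ runs the sequential implementation on each $x$ and outputs the list of the designated calls. The algorithm $\mathcal P$ runs only the first $j-1$ rounds of $\mathsf{Par}$ on each $z$. This determines the calls of round $j$, so it too can output its list of designated calls. A call that does not exist is replaced by $\bot$.

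We add one more pair, formed by the two implementations run on $X$. The size of the family is at most some $\Gamma=Q^{O(M)}$.

Let $\mathrm{Bad}_i$ be the event that phase $i$ is reached and some pair of the family satisfies the event of Lemma 1 with $D=D_i$. Given $X$ and everything the adversary has seen up to the end of Sample, $f$ is uniform among the functions that agree with $D_i$. Hence $\Pr[\mathrm{Bad}_i]\le\Gamma\delta$.

Now suppose that $A_{i-1}$ holds and that $\mathrm{Miss}_i$ and $\mathrm{Bad}_i$ do not. These events are determined by $X$, $f$ and the coins used before $g_i$ is drawn. We claim that, given these data, $g_i$ is faithful with probability at least $\delta$. For $k'<i\le k$ there is nothing to prove.

For $i\le k'$, take the pair with $j=j_i$ whose items designate the $i$-th hints of the $i$-cuts. Both algorithms output the list of the calls $q$ of these hints. We check that their common calls are in $D_i$.

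If $j=1$, then $\mathcal P$ makes no call. Otherwise let $x$ come from one of these hints, of position $t$, and let $z$ come from any of them. By Lemma 2(c), $(x,z)$ fails no stage $(t',j-1)$ with $t'\le t$. Fewer than $i$ entries of the label are at most $j-1$. So Lemma 4 shows that $S(x)\cap P_{j-1}(z)$ lies in $D_i$.

For $i=k+1$, take the two implementations run on $X$. They agree by $A_0$. Their common calls are in $D_i$, by Lemma 2(b) and Lemma 4 with $j=r$ and $t=l$.

In both cases, since $\mathrm{Bad}_i$ does not hold, $\mathcal S^{g_i}=\mathcal S^f$ with probability at least $\delta$. This equality implies that $g_i$ is faithful, which proves the claim. Subtracting the probability of aborting gives the lemma. ∎

*Proof of Theorem 1.* Increase $\Gamma=Q^{O(M)}$ if necessary so that $\Gamma\ge16\,l^M$. Put
$$\rho_0=1/\Gamma,\qquad \rho_i=\rho_{i-1}^2/\Gamma^2,\qquad \rho=\rho_{k+1}.$$
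Then $1/\rho=\Gamma^{3\cdot2^{k+1}-2}=Q^{O((2m)^{k+1})}$. Choose
$$w=\left\lceil\frac{s}{m-1}+\log\frac{2M}{\rho^2}\right\rceil,\qquad N=\lceil4K/\rho\rceil .$$
If $c$ is large enough, then $w\le\Delta\le N_b$. We also have $M2^sW^{1-m}\le\rho$ and $1/W\le\rho^2/2$.

We show by induction that $\Pr[A_i]\ge\rho_i$. For $i=0$ this follows from (2). For $i\ge1$, Lemma 5 with $\delta=\rho_{i-1}/(4\Gamma)$ gives
$$\Pr[A_i]\ge\frac{\rho_{i-1}^2}{8\Gamma}-\rho\ge2\rho_i-\rho\ge\rho_i .$$

Given $f$ and $V_{k+1}$, call $v\in C_{k+1}$ *good* if $(v,f)\in G$ and $H^f(v)=H^{g_{k+1}}(v)$. Let $\theta$ be the fraction of good messages in $C_{k+1}$, with $\theta=0$ if the trial aborts. By Lemma 3, $\mathbb E[\theta]\ge\Pr[A_{k+1}]\ge\rho$. The messages $X$ and $X'$ are conditionally independent and uniform in $C_{k+1}$. So both are good with probability $\mathbb E[\theta^2]\ge\rho^2$.

The $W$ messages of $C_{k+1}$ reach the same state at $t_M$ with $g_{k+1}$, and they agree after $t_M$. They therefore have the same digest with $g_{k+1}$, and the good ones have the same digest with $f$. Since $X'=X$ with probability at most $1/W$,
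$$\Pr[(X,f)\in G\text{ and the trial finds a second preimage}]\ge\rho^2/2. \tag{3}$$

The trial does not depend on $G$, and (3) holds for every $G$ of probability at least $3/10$. The set of pairs $(X,f)$ on which a trial succeeds with probability less than $\rho^2/2$ violates (3). This set thus has probability less than $3/10$.

The attack runs $\lceil6/\rho^2\rceil$ independent trials and checks their outputs. It succeeds with probability at least $\frac7{10}(1-e^{-3})>\frac12$. A trial makes at most $(k+1)N|Y|l^2Q$ calls, and a check makes at most $2lQ$. The total is
$$2^{\gamma+s/(m-1)}\,Q^{O((2m)^{k+1})},$$
which is at most $2^{\gamma+\Delta}$ if $c$ is large enough. ∎

### 3.2 Case of an ideal cipher or permutation

Skein and Keccak are built on invertible primitives. We now let $f$ be an ideal cipher of width $b$, that is, an independent uniform permutation of $\{0,1\}^b$ for each key. Calls can be made in both directions. An ideal permutation is the case of a single key.

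**Theorem 2.** *Theorem 1 holds for an ideal cipher, with a larger absolute constant $c$, provided that $b\ge s/(k+1)+\Delta+2$.*

*Proof.* A call now includes its direction, and a table is a set of triples (key, plaintext, ciphertext). Make the sequential implementation follow each call by the inverse call on its answer. This doubles $Q$ and changes nothing else. If $\mathcal S$ and $\mathcal P$ use a common triple, they now make a common call on it.

The adversary draws $g_i$ uniformly among the ciphers that agree with $D_i$. The independence of the values of $f$ was used only in Lemma 1. We prove that lemma, with $2\delta$ as the bound, in the situation of Lemma 5.

There, $\mathcal S$ and $\mathcal P$ each make at most $B=2MlQ$ calls. For $c$ large enough, the hypothesis on $b$ gives $B^2\le2^{b-2}$ and $|D_i|+2B\le2^{b-1}$. Condition on the run of $\mathcal P$, and let $J$ be the set of its triples outside $D_i$.

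Consider a possible run of $\mathcal S$ that uses no triple of $J$. Each of its new answers is uniform among at least $2^{b-1}$ values, and the conditioning has removed at most $B$ values. So the conditioning multiplies the probability of this run by at most
$$(1+B/2^{b-1})^B\le e^{1/2}<2 .$$
Summing over the runs with the required output gives the bound $2\delta$. It remains to double $\Gamma$. ∎

## 4 Optimal parallel time for a given memory

We consider families of $(s,r,Q)$-modes indexed by $n\to\infty$, in which all the parameters, including $l$, may depend on $n$. We call such a family *$n$-bit secure* if:

- $N_b\ge n$ and $\log Q=o(n)$;
- for every fixed $\eta>0$ and all large $n$, there is no second-preimage attack of cost at most $2^{(1-\eta)n}$.

By Theorem 2, the lower bounds of this section also hold for ideal ciphers and permutations of width at least $n$.

**The reference trees.** We recall the standard construction. Let $f:\{0,1\}^{n+N_b}\to\{0,1\}^n$ with $N_b\ge n$, and let $h\ge1$. Split the blocks into consecutive groups of $\lceil l^{1/h}\rceil$, the last one possibly shorter. Hash each group by iterating $f$ from a fixed initial value. Pad the results to blocks and repeat, for $h$ levels in all.

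A sequential execution keeps one running chaining value per level. This gives a mode with
$$s=hn,\qquad r=h\lceil l^{1/h}\rceil,\qquad Q=hl .$$

From a second preimage, walking down from the root yields two distinct calls with the same answer, one of which is used for $X$. Reveal the calls for $X$, then the $T$ calls of the adversary, then the calls for $X'$. Each new call repeats an earlier answer used for $X$ with probability at most $Q/2^n$. The adversary thus succeeds with probability at most $Q(T+2Q)/2^n$. The tree is therefore $n$-bit secure whenever $\log(hl)=o(n)$.

### 4.1 Case of a constant number of chaining values

**Theorem 3.** *Let $\alpha\ge1$ be a constant and $k=\lfloor\alpha\rfloor$. Every $n$-bit secure family with $s\le\alpha n$ has*
$$r=\Omega(l^{1/k}),$$
*where the constant depends only on $\alpha$. For $\log l=o(n)$, the tree of height $k$ over a random function attains this bound.*

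*Proof.* Since $\alpha<k+1$, there are constants $m\ge2$ and $\eta>0$ such that
$$\frac{\alpha}{k+1}+\frac{\alpha}{m-1}\le1-2\eta .$$
Since $\log Q=o(n)$, for large $n$ we have $s/(k+1)+\Delta\le(1-\eta)n$. In particular $\Delta\le N_b$. The attack of Theorem 1 would contradict security, so its hypothesis on $l$ must fail:
$$l<m^{k+1}\binom{r+k}{k}\le m^{k+1}(r+1)^k\le m^{k+1}(2r)^k .$$
This is the lower bound. The reference tree with $h=k$ gives the upper bound. ∎

**What if only collision resistance is required?** A second-preimage attack also finds a collision, so the lower bound holds for modes that resist collision attacks up to $2^{n-o(n)}$ calls. Trees then need chaining values of $2n$ bits, and they reach the time of Theorem 3 with at most twice the memory. We do not know whether this factor is necessary.

### 4.2 Case of a growing number of chaining values

**Theorem 4.** *Let $a\ge1$ be a constant. Every $n$-bit secure family with $Q\le n^a$ has*
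$$s=\Omega\left(\frac{n\log l}{\log(r+\log l)}\right),$$
*where the constant depends only on $a$. If $l\to\infty$ is polynomially bounded in $n$ and $\log^{1+\eta}l\le r\le l$ for a fixed $\eta>0$, then trees over a random function attain this bound.*

*Proof.* We first show that $s\ge n/2$ for large $n$. Otherwise, hash $2^{s+3}$ random messages. If $p_v$ is the probability of the digest $v$ for a given $f$, then none of them has the digest of $X$ with probability $\sum_v p_v(1-p_v)^{2^{s+3}}\le1/8$. One of them equals $X$ with probability at most $2^{s+3-n}$. This is an attack of cost at most $2^{n/2+o(n)}$, a contradiction.

Put $k=\lceil4s/n\rceil$ and $m=k+1$. Then $k+1\le8s/n$ and
$$\frac{s}{k+1}+\frac{s}{m-1}\le\frac n2 .$$
There is no attack of cost at most $2^{3n/4}$. By Theorem 1, at least one of the following inequalities holds:
$$c(2k+2)^{k+1}\log Q>\frac n4,\qquad\quad l<(k+1)^{k+1}\binom{r+k}{k}.$$

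For large $n$, the first gives $(2k+2)^{k+1}\ge\sqrt n\ge l^{1/(2a)}$. The second gives $l\le(e(r+k))^{k+1}$, because $\binom{r+k}{k}\le(e(r+k)/k)^k$. Since $2k+2\le e(r+k)$, in both cases
$$\log l\le2a(k+1)\log\big(e(r+k)\big).$$
If $k\le\log l$, this inequality and $k+1\le8s/n$ give the lower bound. If $k>\log l$, the bound is immediate.

For the upper bound, fix $C$ with $1/C+1/(1+\eta)<1$, and take the reference tree of height $h=\lceil C\log l/\log r\rceil$. Its memory is $O(n\log l/\log r)$. Its parallel time is $O(r^{1/C}\log l)$, which is at most $r$ for large $l$. ∎

**Remark.** The logarithmic-time tree of [1] stores $O(\log l)$ chaining values. By Theorem 4, every $n$-bit secure family with polynomially many calls and parallel time $(\log l)^{O(1)}$ stores the equivalent of $\Omega(\log l/\log\log l)$ of them. We leave open whether time $O(\log l)$ forces $\Omega(\log l)$ chaining values.
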